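# Two Sharp Thresholds for the Number of Block-$k$ Stationary Points in Sparse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-$k$ stationarity, introduced by Yuan, Shen and Zheng, is a hierarchy of optimality conditions for sparse optimization. In their six-variable example, the number of stationary points drops to one at $k=3$. This paper asks how fast that number must drop in general. We consider noiseless least squares with sparsity $s$, unit-norm columns and restricted isometry constant $\delta$ of order $2s$, and we find two thresholds. Up to $k=2s(1-3(1-\delta)/\delta)$, almost every support can carry a block-$k$ stationary point. Beyond it, only a polynomially small fraction can. Up to $k=2s(1-(1-\delta)/\delta^2)$, spurious points can exist. Beyond it, there are none. Both thresholds are sharp to within six coordinates, for all $s$ and $\delta$. For fixed $k$ and large $s$, they become $\delta=3/4$ and $\delta=(\sqrt5-1)/2$. We also derive success and failure results for the block decomposition algorithm.

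## 1 Introduction

This paper studies the sparsity constrained least squares problem

$$\boxed{\min_{x\in\mathbb R^n}\ f(x)\triangleq\tfrac12\|Ax-b\|^2,\quad s.t.\ \|x\|_0\le s.}\tag{1}$$

A feasible point is block-$k$ stationary if no feasible change of at most $k$ coordinates improves it. Testing this condition gets expensive as $k$ grows, so one would like to know how many candidates each level removes. We review related work and compare it with our results.

**▶ Optimality Hierarchies.** Beck and Eldar [2] introduced coordinate-wise minima. Yuan, Shen and Zheng [13] defined the block-$k$ hierarchy and counted its points on one example. Hazimeh and Mazumder [7] studied related swap conditions for penalized problems. ♠ We bound the worst-case count at every level.

**▶ Recovery by Local Methods.** Let $\delta_r$ be the restricted isometry constant of order $r$. Orthogonal matching pursuit with replacement succeeds if $\delta_{2s}<0.499$ and $\delta_2<0.002$, and its known guarantee weakens when more coordinates are replaced per step [8]. For general convex losses, $\delta_{2s}<1/3$ suffices [1]. Iterative hard thresholding succeeds if $\delta_{3s}<(\sqrt5-1)/2$ [15]. For Gaussian designs, sufficient conditions for the absence of spurious points appear in [4, 6]. ♠ For unit-norm columns, we obtain $\delta_{2s}<(\sqrt5-1)/2$ at $k=2$, and the sharp improvement for each larger $k$.

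**▶ Sharp Isometry Thresholds.** Without column normalization, the threshold for $\ell_1$ minimization is $\delta_{2s}=1/\sqrt2$ [3]. The threshold for spurious minima in rank-one matrix recovery is $1/2$ [14]. These results locate the first failure. ♠ We also locate a second transition, at which the optimality test accepts almost every support.

**Contributions.** **(i)** We determine the block size at which block-$k$ stationarity must start to reject most supports (Theorem 1). **(ii)** We determine the block size at which it certifies global optimality (Theorem 2). **(iii)** We show that the block decomposition algorithm can fail with high probability below the first threshold, and succeeds above the second when its proximal parameter is small (Theorem 3).

**Notations.** The columns of $A$ are $a_i$, and $Q\triangleq A^{\mathsf T}A$. The vector $z_B$ agrees with $z$ on $B$ and is zero elsewhere. The standard basis vectors are $e_i$. We write $\mu\triangleq1-\delta$ and $L\triangleq1+\delta$. In bounds of the form $O(n^a)$, the constant may depend on all fixed parameters, including $s$, but not on $n$ or the instance.

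## 2 The Setting and the Block Decomposition Algorithm

Throughout, $0<\delta<1$, $n\ge2s$ and $2\le k\le n$.

**Definition 1.** ($(\delta,s)$-Instance) Problem (1) is a $(\delta,s)$-instance if $A$ has unit-norm columns, $b=Ay$ with $\|y\|_0\le s$, and
$$\mu\|z\|^2\le\|Az\|^2\le L\|z\|^2\quad\text{whenever }\|z\|_0\le2s.\tag{2}$$

The number of rows is arbitrary, and $y$ is the unique global minimizer. We fix a set $S^*$ of $s$ indices containing its support.

**Definition 2.** (Block-$k$ Stationary Point [13]) A *neighbor* of $x$ is a feasible $z$ with $\|z-x\|_0\le k$. A feasible $x$ is block-$k$ stationary if no neighbor has a smaller objective value. It is *spurious* if also $x\ne y$. We denote by $N_k$ the largest number of block-$k$ stationary points of a $(\delta,s)$-instance with $n$ columns.

**Remarks.** **(i)** Stationarity is invariant under rescaling the columns, so any design may be normalized first. **(ii)** A spurious $x$ has exactly $s$ nonzeros, since otherwise $\nabla f(x)=0$ and hence $A(x-y)=0$. It is the unique least squares fit on its support. Thus $1\le N_k\le\binom ns$, and $N_k=1$ for $k\ge2s$.

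**Algorithm 1** (block decomposition with random working sets [13]). Fix $\theta>0$ and a feasible $x^0$. At step $t$, draw a uniform $k$-subset $B$. Let $x^{t+1}$ minimize $f(z)+\frac\theta2\|z-x^t\|^2$ over feasible $z$ that agree with $x^t$ outside $B$.

## 3 Optimality Analysis

This section locates the two transitions of $N_k$. Define
$$\boxed{k_{\rm sat}\triangleq2s\Big(1-\frac{3(1-\delta)}{\delta}\Big),\qquad k_{\rm col}\triangleq2s\Big(1-\frac{1-\delta}{\delta^2}\Big).}$$

**Theorem 1. Saturation Threshold.**

**(a)** If $k\le k_{\rm sat}$, then $N_k\ge\binom{n-s}{s}=(1-O(1/n))\binom ns$.

**(b)** If $k\ge\max(k_{\rm sat},0)+6$, then $N_k=O(n^{s-\gamma})$ for some $\gamma=\gamma(\delta,s)>0$.

**(c)** For every $\epsilon>0$ there are $c>0$ and $s_0$, depending only on $\delta$ and $\epsilon$, such that $N_k=O(n^{(1-c)s})$ whenever $s\ge s_0$ and $k\ge k_{\rm sat}+\epsilon s$.

*Proof.* Parts (b) and (c) are proved in Appendix B. For (a), the hypothesis gives $s-k/2\ge3s\mu/\delta$, so $s\ge2$. Put
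$$\zeta=\frac{\delta}{2s-1},\qquad\sigma=\mu\,\frac{3s-2}{2s-2},\qquad\alpha=\frac{s-\sigma}{s-1}.$$
Since $(3s-2)(2s-1)\le3s(2s-2)$, we have
$$\mu\le\sigma\le\zeta(s-k/2)<1,\qquad\alpha\ge1.\tag{3}$$
Let $S^*=\{1,\dots,s\}$, and call the other indices *decoys*. With $\bar e=\mathbf 1_{S^*}/\sqrt s$, define the unit vectors
$$a_i=\sqrt{\sigma/s}\,\bar e+\sqrt\alpha\,(e_i-\bar e/\sqrt s)\quad(i\le s),\qquad a_i=\sqrt\zeta\,\bar e+\sqrt{1-\zeta}\,e_i\quad(i>s).$$
Take $y=\mathbf 1_{S^*}/\sqrt{\sigma s}$, so that $b=\bar e$.

First, we verify (2). Restrict $Q-I$ to $j$ true indices and $p=2s-j$ decoys. It acts as $-\zeta$ on zero-sum decoy vectors, and as $(1-\sigma)/(s-1)\in[0,\delta]$ on zero-sum true vectors. If $j=0$, the remaining eigenvalue is $\delta$. Otherwise the remaining eigenvalues are those of
$$E=\begin{pmatrix}(p-1)\zeta&\sqrt{pj\zeta\sigma/s}\\ \sqrt{pj\zeta\sigma/s}&-\frac{(j-1)(1-\sigma)}{s-1}\end{pmatrix}.$$
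Its off-diagonal entries are nonnegative. By (3), it is entrywise at most $\zeta\left(\begin{smallmatrix}p-1&\sqrt{pj}\\ \sqrt{pj}&j-1\end{smallmatrix}\right)$, whose top eigenvalue is $\delta$. Hence $E\preceq\delta I$. Taking a determinant shows that $E\succeq-\delta I$ is equivalent to
$$\delta-\frac{(j-1)(1-\sigma)}{s-1}\ \ge\ \frac{\sigma j(2s-j)}{s(4s-2-j)}.$$
On $1\le j\le s$ the left side decreases and the right side increases. They agree at $j=s$ by the choice of $\sigma$. This proves (2).

Second, let a feasible $z$ have $p$ nonzero decoy entries and $j\le k/2$ nonzero true entries. Put $\xi=\sqrt\zeta\sum_{i>s}z_i$ and $\xi_*=\sqrt{\sigma/s}\sum_{i\le s}z_i$, and let
$$c_p=\frac{p\zeta}{1-\zeta},\qquad c_j^*=\frac{j\sigma}{\alpha(s-j)}.$$
The Cauchy–Schwarz inequality gives, with $0/0=0$,
$$2f(z)\ge(1-\xi-\xi_*)^2+\frac{\xi^2}{c_p}+\frac{\xi_*^2}{c_j^*}\ge\frac1{1+c_p+c_j^*}.\tag{4}$$
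By (3), $c_j^*\le j\zeta$. Hence $c_p+c_j^*\le c_s$, with equality only for $(p,j)=(s,0)$.

On any set of $s$ decoys, a vector with equal nonzero entries attains $f_0\triangleq1/(2+2c_s)$. Its neighbors have at most $k/2$ true entries, because each insertion forces a deletion. By (4), it is block-$k$ stationary. ∎

All our upper bounds use the following inequality. It averages over random blocks, as is done in the analysis of parallel coordinate descent [12].

**Lemma 1.** Let $x$ be block-$k$ stationary with support $S$ of size $s\ge2$, and let $g=\nabla f(x)$. Let $R\subseteq S$ and $T\subseteq[n]\setminus S$ have the same size $\tau\ge1$. Let $v$ be supported on $S\cup T$ with $v_R=-x_R$. For an integer $1\le j\le\min(s,k/2)$ and $\beta=\frac{j-1}{s-1}$,
$$0\le2\langle g,v\rangle+(1-\beta)\Big(\|v\|^2+\frac2\tau v_R^{\mathsf T}Qv_T\Big)+\beta\|Av\|^2.\tag{5}$$

*Proof.* Match $R$ to $T$ uniformly at random. The matched pairs and the singletons of $S\setminus R$ form $s$ groups. Let $B$ be the union of $j$ groups chosen uniformly. Then $x+v_B$ is a neighbor, so
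$$0\le\mathbb E\big[2\langle g,v_B\rangle+\|Av_B\|^2\big].$$
A given group is chosen with probability $j/s$, and two given groups with probability $\beta j/s$. The sum of $\|Av_G\|^2$ over all groups $G$ has mean $\|v\|^2+\frac2\tau v_R^{\mathsf T}Qv_T$. Dividing by $j/s$ gives (5). ∎

**Theorem 2. Collapse Threshold.**

**(a)** If $k\le k_{\rm col}$, then $N_k\ge2$.

**(b)** If $k\ge k_{\rm col}+5$, or if $\delta<(\sqrt5-1)/2$, then $N_k=1$.

*Proof.* **(a)** Take two orthonormal families of $s$ columns, indexed by $R$ and $T$, with every cross inner product equal to $\delta/s$. Their Gram matrix has spectrum in $[\mu,L]$. Make all further columns orthogonal to these and to each other. Using them only increases $f$.

Let $y=\mathbf 1_T/\delta$ and $x=\mathbf 1_R$. Then $\nabla f(x)=-\nu\mathbf 1_T$ with $\nu=(1-\delta^2)/\delta$. The hypothesis says that $\nu\le1-\delta k/(2s)$.

An improving neighbor must insert $ps\ge1$ entries of $T$. It deletes $ps$ entries of $R$ and changes $qs$ others, where $p+q\le1$ and $p+q/2\le k/(2s)$. Replacing the inserted values by their mean $w$, and the other changes by their mean $-\xi$, does not increase $f$. The change in $2f/s$ is then
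$$\Phi=-2\nu pw+pw^2+p+q\xi^2-2\delta pw(p+q\xi).$$
Taking absolute values of $w$ and $\xi$ does not increase $\Phi$, so assume $w\ge0$. Substituting $\nu\le1-\delta(p+q/2)$ and minimizing over $\xi$ gives
$$\Phi/p\ge(w-1)^2-q\delta w(\delta pw-1).$$
This is nonnegative if $\delta pw\le1$. Otherwise $pw>1$, so $w-1\ge(1-p)w\ge q\delta w$ and $w-1\ge\delta pw-1$. Again $\Phi\ge0$. Hence $x$ is spurious.

**(b)** We may assume $k<2s$. Suppose that $x$ is spurious with support $S$. Put $R=S\setminus S^*$, $T=S^*\setminus S$, $\tau=|T|$, $h=x-y$ and $g=Qh$. Since $g_S=0$, we have $\langle g,h_T\rangle=\|Ah\|^2>0$. Thus $h_T\neq0$, $\tau\ge1$ and $h_R=x_R\ne0$.

Write $h_R=ap$ with $a>0$ and $\|p\|=1$, and let $q=-h_T/\|h_T\|$. Let $G$ be the compression of $Q$ to the span of $p$, $q$ and $\{e_i:i\in S\cap S^*\}$. This span contains $h$, and $G$ has spectrum in $[\mu,L]$. Moreover $Gh=-cq$ for some $c>0$. Put $\chi=\langle p,Gq\rangle$, so $|\chi|\le\delta$.

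First, we apply Lemma 1 with $j=\lfloor k/2\rfloor$ and
$$v=-(I-G/L)h=-h-(c/L)q.$$
Here $v_R=-x_R$, and $v_T=dq$ with $d=c(\langle q,G^{-1}q\rangle-1/L)\ge0$. An eigenvalue $\lambda<L$ of $G$ contributes $\big(\beta\lambda-\frac{2\lambda L}{L-\lambda}\big)\|v_\lambda\|^2$ to $2\langle g,v\rangle+\beta\|Av\|^2$, where $v_\lambda$ is the component of $v$ in its eigenspace. The eigenvalue $L$ contributes nothing. The coefficient decreases in $\lambda$, and at $\lambda=\mu$ it equals $-(1-\beta)\mu-\mu/\delta$. So (5) gives
$$0\le\big((1-\beta)\delta-\mu/\delta\big)\|v\|^2-(1-\beta)\,2ad\chi/\tau.$$
Let $w=\mu/\delta^2$. As $0\le2ad\le\|v\|^2$ and $v\neq0$, we obtain
$$w\le1-\beta\ \text{ if }\chi\ge0,\qquad w\le(1-\beta)(1+1/\tau)\ \text{ in all cases}.\tag{6}$$

Second, we show that $\chi\ge0$ when $\delta\le7/9$. Suppose that $\chi<0$. Lemma 1 with $j=1$ and $v=a(q-p)$ gives $c/a\le1+|\chi|$, and therefore $a/c\ge1-|\chi|$. Let $H=G^{-1}+G/(\mu L)$. Since $h=-cG^{-1}q$,
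$$-\langle p,Hq\rangle=a/c+|\chi|/(\mu L)\ge1.$$
But $p\perp q$, and $H$ has spectrum in $[2/\sqrt{\mu L},\,2/(\mu L)]$. Using $\mu L\ge32/81$, we get the contradiction
$$|\langle p,Hq\rangle|\le\frac1{\mu L}-\frac1{\sqrt{\mu L}}<0.95.$$

Finally, we show that (6) is impossible. If $\delta<(\sqrt5-1)/2$, then $w>1$ and its first inequality fails. Otherwise $w\le1$ and $k\ge k_{\rm col}+5$, so $j=\lfloor k/2\rfloor$ satisfies
$$(s-1)(1-\beta)=s-j\le sw-2<(s-1)w.$$
This settles $\delta\le7/9$. For $\delta>7/9$ we have $w<18/49$. Since $y$ is not a neighbor of $x$, we have $\tau>k-s\ge s(1-2w)$, and so $sw/\tau<18/13$. Then
$$(s-j)(1+1/\tau)<sw-2+\tfrac{18}{13}<(s-1)w,$$
which contradicts the second inequality of (6). ∎

**Remarks.** **(i)** For any fixed $k\ge2$ and large $s$, the thresholds are $\delta=3/4$ and $\delta=(\sqrt5-1)/2$. Moving either by a constant requires $k$ proportional to $s$. **(ii)** For $\delta$ just below $1/\sqrt2$, $\ell_1$ minimization always recovers $y$ [3], while spurious points can survive up to $k\approx0.83s$.

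**A Running Example.** Table 1 evaluates the theorems at $s=50$.

| $\delta$ | Almost all supports can be stationary | Vanishing fraction | Spurious points can exist | Unique stationary point |
|---|---|---|---|---|
| 0.6 | – | $k\ge2$ | – | $k\ge2$ |
| 0.7 | – | $k\ge6$ | $k\le38$ | $k\ge44$ |
| 0.8 | $k\le25$ | $k\ge31$ | $k\le68$ | $k\ge74$ |
| 0.9 | $k\le66$ | $k\ge73$ | $k\le87$ | $k\ge93$ |

*Table 1: Worst-case behavior of the hierarchy as $n\to\infty$.*

## 4 Convergence Analysis

This section transfers the two thresholds to Algorithm 1. The proof is in Appendix C.

**Theorem 3. Global Recovery and Failure.**

**(a)** Under the hypothesis of Theorem 2(b), there is $\theta_0(\delta,s,k)>0$ with the following property. For $\theta\le\theta_0$, every $(\delta,s)$-instance and every feasible $x^0$, we have $x^t\to y$ almost surely.

**(b)** Let $k\le k_{\rm sat}$ and $\theta>0$. Run Algorithm 1 on the instance of Theorem 1(a) from $x^0=0$, or from any feasible $x^0$ supported on decoys with $f(x^0)\le1$. With probability $1-O(1/n)$, no iterate has a nonzero entry in $S^*$.

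**Remarks.** Part (b) covers the initialization used in [13], which places very small values on a random support.

## 5 Discussions

**▶ Why there are two thresholds.** Extend the matrix $Q$ of Theorem 2(a) by adding many indices with the same off-diagonal entries as those of $R$. Its principal submatrices of order $2s$ still have spectrum in $[\mu,L]$. By symmetry, every support avoiding $T$ is then stationary for the associated quadratic when $k\le k_{\rm col}$. However, this matrix is indefinite for large $n$, so it is not a Gram matrix. The gap between the thresholds comes from a constraint that no set of $2s$ columns reveals.

**▶ Ties and the number of rows.** The instance of Theorem 1(a) has $n$ rows, and its decoy supports have equal values. Neither feature is needed for them to be fixed points of Algorithm 1. The Johnson–Lindenstrauss lemma [9] gives unit columns in dimension $O(\eta^{-2}\log n)$ whose inner products differ from ours by at most $\eta$. Keep the same $y$. Then $\delta$, and every least squares fit on $s$ columns and its value, change by $O(\eta)$ uniformly in $n$. Leaving a decoy support requires deleting an entry, which has a fixed proximal cost. For small $\eta$, all $\binom{n-s}s$ fits therefore remain fixed points.

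**▶ What remains open.** We do not determine the exact growth exponent of $N_k$ between the thresholds. Our upper bounds concern noiseless data and the constrained problem. Theorem 3(a) gives no polynomial running time.

## 6 Conclusions

The worst-case number of block-$k$ stationary points has two transitions. It stops being almost $\binom ns$ at $k_{\rm sat}$, and it reaches one at $k_{\rm col}$. We have located both to within six coordinates.

# Appendix

Section A gives two lemmas. Sections B and C prove Theorem 1(b,c) and Theorem 3.

## A Two Useful Lemmas

The first lemma shows that most supports satisfy much better bounds than (2). For an $s$-set $S$, call $K$ a *$(\zeta,P)$-core* if $S\cap S^*\subseteq K\subseteq S$ and every $z$ supported on $S\setminus K$ satisfies
$$\operatorname{dist}\big(Az,\operatorname{span}\{a_i:i\in K\cup S^*\}\big)^2\ge(1-\zeta)\|z\|^2,\qquad\|Az\|^2\le P\|z\|^2.$$

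**Lemma 2.** Consider a $(\delta,s)$-instance with $s\ge2$.

**(a)** For some $\gamma(\delta,s)>0$, all but $O(n^{s-\gamma})$ supports have the empty set as a $\big(\frac{\delta}{2s-2},1+\frac\delta2\big)$-core.

**(b)** For every $\eta>0$ there are $c>0$ and $s_0$, depending only on $\delta$ and $\eta$, with the following property. If $s\ge s_0$, all but $O(n^{(1-c)s})$ supports have an $(\eta,1+\frac\delta2+\eta)$-core of size at most $\eta s$.

The proof uses the box argument of Kővári–Sós–Turán and Erdős [10, 5]. Part (b) also uses the paving theorem [11]: for every $\lambda>0$ there is $r$ such that the indices of any symmetric zero-diagonal matrix $E$ split into at most $r$ parts whose principal submatrices have norm at most $\lambda\|E\|$.

*Proof.* **Step 1: classes and parts.** List each support in increasing order, as a point of $[n]^s$, and write $A_S$ for its matrix of columns. Split the supports into $O(1)$ classes, within each of which the Gram matrices of $(A_S,A_{S^*})$ differ by at most $\epsilon_0$ in operator norm. The number $\epsilon_0\in(0,\mu)$ affects only the constant in $O(\cdot)$, so it may be taken as small as needed.

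Fix a class $\mathcal F$. Partition the $s$ positions into parts $J_1,\dots,J_\ell$ so that, for every $S\in\mathcal F$, the Gram matrix of each part is within $\lambda$ of the identity. For (a), use singletons and $\lambda=0$. For (b), take a small $\lambda>0$, apply paving with accuracy $\lambda/2$ to one member, and require $\epsilon_0\le\lambda/2$. Then subdivide so that $|J_l|\le\lambda s$. For $s\ge1/\lambda$, the number of parts is at most some $\ell_0(\lambda)$.

**Step 2: a box.** Draw $X^1,\dots,X^M$ independently and uniformly from $[n]^s$. A *hybrid* copies each part from one of the $X^q$. If $\mathcal F$ has density $p$ in $[n]^s$, then all hybrids lie in $\mathcal F$ with probability at least $p^{M^\ell}$. Indeed, passing from one copy of a part to $M$ copies raises a conditional probability to the power $M$. Apply Jensen's inequality once for each part.

List $S^*$ and then the $Ms$ sampled entries. Call an entry a *repeat* if it occurred earlier in the list. The probability of at least $d$ repeats is $O(n^{-d})$. Hence either
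$$|\mathcal F|=O\big(n^{s-d/M^\ell}\big),\tag{7}$$
or some outcome has all hybrids in $\mathcal F$ and fewer than $d$ repeats. Discard the classes satisfying (7). For each other class, fix such an outcome.

Let $K$ be the set of positions at which a repeat occurs, so $|K|<d$. Distinct columns have inner product at most $\delta<1-\epsilon_0$. Thus all members of $\mathcal F$ meet $S^*$ at the same positions, and these lie in $K$. We show that $K$ gives a core of every member.

**Step 3: averaging.** Let $S$ be a uniform hybrid and $C=\mathbb EA_S$. For $z\in\mathbb R^s$, write $z_l=z_{J_l}$. The parts are independent, so
$$\mathbb E\|A_Sz+A_{S^*}z^*\|^2=\|Cz+A_{S^*}z^*\|^2+\sum_l\big(\mathbb E\|A_Sz_l\|^2-\|Cz_l\|^2\big).\tag{8}$$
For every individual $S\in\mathcal F$, the value $\|A_Sz+A_{S^*}z^*\|^2$ differs from (8) by at most $\epsilon_0(\|z\|^2+\|z^*\|^2)$.

We always have $\|Cz_l\|^2\le(1+\lambda)\|z_l\|^2$. Suppose now that $z_l$ vanishes on $K$. Put $w_q=A_{X^q}z_l$ and $r_l=\min(M,\lfloor2s/|J_l|\rfloor)$. Any $r_l$ of the $w_q$ use at most $2s$ columns, all distinct. By (2), their sum has squared norm at most $Lr_l\|z_l\|^2$. Also $\|w_q\|^2\ge(1-\lambda)\|z_l\|^2$. Averaging over these subfamilies, the mean of $\langle w_q,w_{q'}\rangle$ over $q\ne q'$ is at most $\frac{\delta+\lambda}{r_l-1}\|z_l\|^2$. Since $Cz_l$ is the mean of the $w_q$,
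$$\|Cz_l\|^2\le\zeta_l\|z_l\|^2,\qquad\zeta_l\triangleq\frac{1+\lambda}M+\frac{\delta+\lambda}{r_l-1}.\tag{9}$$

**Step 4: parameters.** In the definition of a core, the nearest point to $Az$ has norm at most $\|Az\|$. By (2), its coefficient vector has squared norm at most $L\|z\|^2/\mu$. So only coefficients of this size need to be considered.

For (a), take $d=1$, so that $K=\emptyset$. Choose $M\ge2s$ with
$$\bar\zeta\triangleq\frac1M+\frac\delta{2s-1}<\frac\delta{2s-2}.$$
Every column of $C$ has squared norm at most $\bar\zeta$. Hence (8) is at least $(1-\bar\zeta)\|z\|^2$. For $z^*=0$ it equals $\|z\|^2+\sum_{l\ne l'}\langle Cz_l,Cz_{l'}\rangle$, which is at most $(1+(s-1)\bar\zeta)\|z\|^2$. Both bounds leave room for a small $\epsilon_0$. This proves (a) with $\gamma=M^{-s}$.

For (b), take $d=\lceil\eta s\rceil$ and $M=\lceil\ell_0/\lambda\rceil+1$. We have
$$\frac1{r_l-1}\le\frac1{M-1}+\frac{|J_l|}{2s(1-\lambda)}.$$
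Thus $\zeta_l=O(\lambda)$ and $\sum_l\zeta_l\le\delta/2+O(\lambda)$, with absolute constants. If $z$ vanishes on $K$ and $z^*=0$, the Cauchy–Schwarz inequality bounds (8) by $(1+\lambda+\sum_l\zeta_l)\|z\|^2$.

For the lower bound, apply (8) to $z+z'$, where $z'$ is supported on $K$. Its $l$-th summand is at least
$$(1-\lambda)(\|z_l\|^2+\|z_l'\|^2)-\big(\sqrt{\zeta_l}\|z_l\|+\sqrt{1+\lambda}\|z_l'\|\big)^2\ge\|z_l\|^2-O(\sqrt\lambda)(\|z_l\|^2+\|z'_l\|^2).$$
Choosing $\lambda$ small in terms of $\delta$ and $\eta$ proves (b), with $c=\eta/M^{\ell_0}$. ∎

The second lemma turns these bounds into a direction for Lemma 1.

**Lemma 3.** Assume (2). Let $u$ and $y'$ have disjoint supports of total size at most $2s$, with $\|u\|=1$. Suppose that $r=A(y'-u)$ is orthogonal to $Au$. Suppose also that, for some $\zeta\in[0,1/4]$,
$$\|Au\|^2\le1+\delta/2,\qquad\operatorname{dist}(Au,\operatorname{span}Ay')^2\ge1-\zeta.$$
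Put $\omega=\|r\|^{-2}$ and $v=-u+\omega y'$. Then $\langle r,Av\rangle=1$ and $\|\omega y'\|^2\le\omega/\mu\le1/\mu$. Moreover, for $\beta\in[0,1]$,
$$(1-\beta)\|v\|^2+\beta\|Av\|^2\le1+\max\Big(\frac12,\ \bar\vartheta\,\frac{(1-\beta)\delta}{3\mu}\Big),\qquad\bar\vartheta\triangleq1+\frac{(2+\delta)\zeta}{\delta(1-\zeta)}.\tag{10}$$

*Proof.* Let $P=1+\delta/2$ and $\omega_0=1-1/P=\delta/(2+\delta)$. Write $\omega=\vartheta\omega_0$.

Since $Ay'=Au+r$, the squared distance in the hypothesis equals $(\omega+\|Au\|^{-2})^{-1}$. Hence $\omega\le\omega_0+\zeta/(1-\zeta)<1$, and $\vartheta\le\bar\vartheta$. Also $Av=-(1-\omega)Au+\omega r$. Therefore $\langle r,Av\rangle=1$ and
$$\|Av\|^2\le\psi(\omega)\triangleq(1-\omega)^2P+\omega.$$
The function $\psi$ is convex, with $\psi(0)=P$ and $\psi(\omega_0)=\psi(1)=1$.

Applying (2) to $\xi u-y'$ gives $\mu(\xi^2+\|y'\|^2)\le(\xi-1)^2P+1/\omega$. The choice $\xi=P/(P-\mu)$ yields
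$$\|v\|^2-1=\|\omega y'\|^2\le\frac\omega\mu-\frac{\omega^2}{3\omega_0}=\vartheta\frac{\delta}{3\mu}+\vartheta(1-\vartheta)\frac{\omega_0}3.$$

Let $\Gamma=(1-\beta)\delta/(3\mu)$. If $\vartheta\ge1$, then $\psi(\omega)\le1$, and the left side of (10) is at most $1+\vartheta\Gamma$. If $\vartheta\le1$, then $\psi(\omega)\le1+(1-\vartheta)\delta/2$, and the left side is at most $1+\vartheta\Gamma+(1-\vartheta)/2$. Both cases give (10). ∎

## B Proof of Theorem 1(b,c)

*Proof.* We may assume $k<2s$. Put $j=\lfloor k/2\rfloor$, $\beta=\frac{j-1}{s-1}$ and $w=3\mu/\delta$. By Lemma 2, it suffices to show that the support $S$ of a spurious point $x$ has no core of the stated kind.

Suppose that $K$ is such a core, and let $R=S\setminus K$. Rescale $x$ and $y$ so that $\|x_R\|=1$. We use Lemma 3 with $u=x_R$ and $y'=y-x_K$. Here $r=b-Ax$ is orthogonal to $Au$. The gradient is $g=-A^{\mathsf T}r$, so $\langle g,v\rangle=-1$.

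**(b)** Now $K=\emptyset$, $s\ge4$ and $\zeta=\delta/(2s-2)$. Thus
$$\bar\vartheta=\frac{2s}{2s-2-\delta}<\frac{2s}{2s-3}.$$
The hypothesis gives $s-j\le s\min(w,1)-\frac52\le w(s-\frac52)$. Hence
$$\bar\vartheta\,\frac{1-\beta}{w}<\frac{2s(s-5/2)}{(2s-3)(s-1)}<1,$$
and the right side of (10) is less than $2$. With $T=S^*$, the cross term in (5) is $v_R^{\mathsf T}Qv_T=-\omega\|Au\|^2\le0$. So the right side of (5) is negative, a contradiction.

**(c)** For large $s$, the hypothesis gives $0<1-\beta\le w-\epsilon/3$. Choose $\delta'\in(\delta,1)$ with $3(1-\delta')/\delta'\ge w-\epsilon/6$. For small $\eta$, the core from Lemma 2(b) lets us apply Lemma 3 with $\delta'$ in place of $\delta$ and $\zeta=\eta$. It gives
$$2\langle g,v\rangle+(1-\beta)\|v\|^2+\beta\|Av\|^2\le-c_1.\tag{11}$$
Here $c_1>0$, and all implied constants below, depend only on $\delta$ and $\epsilon$.

The set $S^*\setminus S$ has $|R|+|K\setminus S^*|$ elements. Remove the $|K\setminus S^*|$ of them on which $|v_i|$ is smallest, set $v$ to zero there, and call the remaining set $T$. Then $|T|=|R|\ge(1-\eta)s$.

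This changes $v$ by a vector of norm $O(\sqrt{\eta\omega})$. Since $\|r\|=\omega^{-1/2}$, $\omega\le1$ and $\|v\|=O(1)$, the left side of (11) changes by $O(\sqrt\eta)$. The cross term in (5) is $O(1/s)$. Lemma 1 therefore gives
$$0\le-c_1+O(\sqrt\eta)+O(1/s).$$
This is false for small $\eta$ and large $s$. ∎

## C Proof of Theorem 3

*Proof.* **(a)** Call $x$ *stuck* if $f(z)+\frac\theta2\|z-x\|^2\ge f(x)$ for every neighbor $z$. A stuck $x\ne y$ still has $s$ nonzeros and zero gradient on its support. It satisfies (5) with $\theta\|v\|^2$ added to the right side.

In the proof of Theorem 2(b), this replaces $w$ by $w-\theta/\delta$ in (6). It also replaces $-\langle p,Hq\rangle\ge1$ by $-\langle p,Hq\rangle\ge1-\theta$. If $\theta<\mu$, the point $y$ still cannot be a neighbor. Each contradiction in that proof has a margin depending only on $(\delta,s,k)$. So for small $\theta$, only $y$ is stuck.

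Next, near each feasible $x\ne y$, the best decrease of the proximal objective is bounded away from zero. If $\|x\|_0=s$, nearby feasible points have the same support, and an improving move persists by continuity. If $\|x\|_0<s$, some partial derivative $\nabla_if(x)$ is nonzero. At a nearby feasible point we update coordinate $i$, first deleting one entry close to zero if necessary.

By (2), the feasible points with $f\le f(x^0)$ form a compact set. So the best decrease is at least some $c_\epsilon>0$ at all such points with $\|x-y\|\ge\epsilon$. A best working set is drawn with probability at least $\binom nk^{-1}$. Hence
$$c_\epsilon\binom nk^{-1}\sum_t\Pr(\|x^t-y\|\ge\epsilon)\le f(x^0).$$
The Borel–Cantelli lemma completes the proof.

**(b)** Let $f_1>f_0$ be the smallest lower bound on $f$ given by (4) over $(p,j)\ne(s,0)$. It does not depend on $n$. Suppose that an iterate is supported on decoys and has $f<f_1$. Then it has $s$ nonzeros, so the next iterate has at most $k/2$ true entries. By (4), it has none. The same then holds forever.

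It remains to reach this region. Let the current iterate $x$ have decoy support $D$ and $f(x)\ge f_1$. Outside $D$, every partial derivative is a nonzero multiple of $\xi-1$, where $\xi=\sqrt\zeta\sum_ix_i$. There are two cases.

*Case 1: $|D|<s$ and $\xi\ne1$.* With probability $1-O(1/n)$, the working set avoids $D\cup S^*$, and the step enlarges $D$.

*Case 2: $|D|=s$ or $\xi=1$.* Working sets that miss $D$ leave $x$ unchanged, and we do not count those steps. Conditional on meeting $D$, the working set meets $S^*$ with probability $O(1/n)$. It contains any given $i\in D$ with probability at least $1/s$. Strong convexity on a set of $s$ decoys containing $D$ gives $\|\nabla_Df(x)\|^2\ge2\mu(f_1-f_0)$. So for some $i\in D$, every working set containing $i$ lowers $f$ by at least $\mu(f_1-f_0)/(s(1+\theta))$.

Stop when $f<f_1$ or when a counted working set meets $S^*$. For large $n$, every $s+1$ counted steps produce a stop or the above decrease with conditional probability at least $1/(2s)$. Since $f(x^0)\le1$, the expected number of counted steps before stopping is $O(1)$. Each meets $S^*$ with conditional probability $O(1/n)$, which proves the claim. ∎
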